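\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\newcommand{\ol}{\overline}
\newcommand{\ul}{\underline}
\newcommand{\mc}{\mathcal}

\title{A Short Stability Proof for the State and Model Interval Observer\\
with Bounded States and Feasible Gain Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Khajenejad, Jin and Yong designed an interval observer that estimates the state of a nonlinear system while learning the Lipschitz dynamics of an unknown input. Their main theorem states that the interval widths are uniformly bounded if the value $\mc L^*$ of an integer program is at most one. After correcting two misprints in the learning rule, we give a short, self-contained proof under the standing hypotheses of that theorem. In particular, the true states lie in a bounded set, and the gains are solutions of prescribed linear programs. The learned upper and lower models move apart linearly with the distance from the true trajectory, whereas one of the programs keeps them in a band of fixed thickness at the corners of each estimate. This bounds the widths explicitly for every value of $\mc L^*$, without any error dynamics. An example shows that existence of the gains does not follow from $\mc L^*\le1$.
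\end{abstract}

\section{Introduction}

\emph{Motivation.} An interval observer should be \emph{correct}, meaning that its intervals contain the true state, and \emph{stable}, meaning that their widths stay bounded. When part of the model is learned from the observer's own estimates, stability looks delicate, because wide intervals give a poor model and a poor model gives wide intervals. We show that for the state and model interval observer (SMIO) of Khajenejad, Jin and Yong \cite{KJY}, the stability theorem can be proved without analyzing this loop.

\emph{Literature review.} The SMIO combines interval bounds for linear maps \cite{Efimov}, decomposition functions \cite{Coogan,Yang} and affine abstractions \cite{Singh}. Its learning step uses Lipschitz envelopes. These go back to McShane \cite{McShane}, are standard in set-membership learning \cite{Milanese,Beliakov,Calliess}, and enter \cite{KJY} in the noisy-data form of \cite{Jin}.

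Correctness is the subject of \cite[Theorem 1]{KJY}, and stability for $\mc L^*\le1$ that of \cite[Theorem 2]{KJY}. The stability proof estimates the width of a decomposition function, compares local with global measurement updates, combines three inequalities indexed by binary matrices, and applies a comparison lemma. Its last step does not cover $\mc L^*=1$, since a linear recursion of norm one can grow without bound under a constant input. The same argument is used for switched systems in \cite[Proposition 5 and Lemma 2]{KJY2}. The later paper \cite{KJ} treats a different observer, by a comparison system and matrix inequalities. We know of no other proof for the SMIO.

\emph{Contributions.} We prove both theorems of \cite{KJY} under their standing hypotheses: a decomposition function, a bounded set of true states, and existence of the gains. The learning rule is corrected as described in Remark~\ref{rem:print}. Both proofs rest on one triangle inequality (Lemma~\ref{lem:cone}). For correctness we follow the induction of \cite{KJY} and prove the ingredients that it cites. The step that appears to be new is to read the same inequality as a \emph{lower} bound on the gap between the learned models. Stability then follows from a single constraint at a single time. None of the four steps above is needed, the case $\mc L^*=1$ is covered, and the condition on $\mc L^*$ can be dropped.

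\section{Preliminaries}

\emph{Notation.} Vector inequalities are entrywise, and $\|\cdot\|$ is the Euclidean or induced norm. For a matrix $M$, we write $M^\dagger$ for the pseudoinverse, $M^+=\max(M,0)$, $M^-=M^+-M$ and $|M|=M^++M^-$. Sums and differences of sets are Minkowski sums and differences, $S\pm S'=\{s\pm s'\}$.

\begin{defn}[Intervals]
An interval is a set $\mc B=[\ul\zeta,\ol\zeta]=\{\zeta:\ul\zeta\le\zeta\le\ol\zeta\}$. Its width is $\|\ol\zeta-\ul\zeta\|$. We put
$M[\mc B]=[M^+\ul\zeta-M^-\ol\zeta,\;M^+\ol\zeta-M^-\ul\zeta]$.
\end{defn}

\begin{defn}[Decomposition Functions]
A decomposition function of $f$ is a map $f_d$ that is nondecreasing in its first argument, nonincreasing in its second, and satisfies $f_d(\zeta,\zeta)=f(\zeta)$. We put
$f_d[\mc B]=[f_d(\ul\zeta,\ol\zeta),f_d(\ol\zeta,\ul\zeta)]$.
\end{defn}

\begin{defn}[Abstraction Program {\cite[(12)]{KJY}}]\label{def:lp}
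A \emph{band} is a pair $(A,E)$ consisting of a matrix and an interval $E=[\ul e,\ol e]$. Let functions $\ul q\le\ol q$, an interval $\mc B$ and a \emph{global} band $(\mathbb A,\mathbb E)$ be given. The abstraction program minimizes the largest entry of $\ol e-\ul e-2\sigma$ over all bands with
\begin{equation}\label{eq:lp}
[\ul q(\nu)-\sigma,\ \ol q(\nu)+\sigma]\ \subseteq\ A\nu+E\ \subseteq\ \mathbb A\nu+\mathbb E
\qquad\text{for every vertex $\nu$ of $\mc B$.}
\end{equation}
The margin $\sigma\ge0$ is the linear interpolation error \cite[(8)]{Singh}, or an upper bound for it. That is, each $\zeta\in\mc B$ is a convex combination $\sum_\nu\lambda_\nu\nu$ of vertices such that $|\phi(\zeta)-\sum_\nu\lambda_\nu\phi(\nu)|\le\sigma$ for $\phi=\ul q,\ol q$. The program for a single function $q$ is the one with $\ul q=\ol q=q$.
\end{defn}

The following facts are standard \cite{Efimov,Coogan,Singh}. All proofs, including theirs, are in the Appendix.

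\begin{prop}[Enclosures]\label{prop:enc}
Let $\zeta\in\mc B$. Then $M\zeta\in M[\mc B]$ and $f(\zeta)\in f_d[\mc B]$. Moreover, the first inclusion in \eqref{eq:lp} implies $[\ul q(\zeta),\ol q(\zeta)]\subseteq A\zeta+E$.
\end{prop}

\section{Problem Formulation}

\noindent\textbf{\emph{System Assumptions.}} With $z_k=(x_k,d_k)\in\mathbb R^n\times\mathbb R^p$ and $\zeta_k=(z_k,u_k,w_k)$, the system is
\begin{equation}\label{eq:sys}
x_{k+1}=f(\zeta_k),\qquad d_{k+1}=h(\zeta_k),\qquad y_k=g(z_k,u_k,v_k).
\end{equation}
The maps $f,g$ and the signals $u_k,y_k$ are known. The noises $w_k,v_k$ and the initial state $z_0$ lie in known intervals $\mc W$, $\mc V$ and $\mc I_0$. The map $h$ is unknown, and each of its $p\ge1$ components $h_j$ is Lipschitz with a known constant $L_j>0$ (positivity is part of \cite[Definition 2]{KJY}).

\begin{assumption}\label{as:mm}
The map $f$ has a decomposition function $f_d$.
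\end{assumption}

\begin{assumption}\label{as:bd}
There are bounded sets $\mc Z=\mc X\times\mc D$ and $\mc U$ with $z_k\in\mc Z$ and $u_k\in\mc U$ for all $k$.
\end{assumption}

Assumption~\ref{as:bd} concerns the true trajectory. We do not assume that the estimates stay in $\mc Z$, which would make stability immediate.

\begin{problem}
Show directly that the observer of \cite{KJY}, with its gains as designed there, returns intervals that contain $z_k$ and have uniformly bounded widths.
\end{problem}

\section{State and Model Interval Observers (SMIO)}

\subsection{Observer's Structure}

We restate the observer in interval notation. Its estimate at time $k$ is $\mc I_k=[\ul z_k,\ol z_k]$, whose $d$-part is $[\ul d_k,\ol d_k]$. The interval
\[
\mc B_k=\mc I_k\times\{u_k\}\times\mc W
\]
has midpoint $\tilde\zeta_k$ and width $\delta_k$. For each $q\in\{f,g,h\}$, a global band $(\mathbb A^q,\mathbb E^q)$ is fixed once. It encloses $q$ for all states in $\mc Z$, inputs in $\mc U$ and admissible noises, and it is the global band in every program for $q$ or its learned model. We write $\mathbb E^h=[\ul e^h,\ol e^h]$ and $\Delta e^h=\ol e^h-\ul e^h$.

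\medskip
\noindent\textbf{\emph{State Propagation (SP).}} Let $(A^f_k,E^f_k)$ and $(A^h_k,E^h_k)$ solve the programs on $\mc B_k$ for $f$ and for the learned pair $(\ul h_k,\ol h_k)$, respectively. Set
\begin{equation}\label{eq:sp}
\mc I^p_{k+1}=\Bigl(f_d[\mc B_k]\cap\bigl(A^f_k[\mc B_k]+E^f_k\bigr)\Bigr)\times\bigl(A^h_k[\mc B_k]+E^h_k\bigr).
\end{equation}

\noindent\textbf{\emph{Measurement Update (MU).}} Start from $\mc J=\mc I^p_k$ and repeat the following pass. Let $([G\ B\ W],E)$ solve the program for $g$ on $\mc J\times\{u_k\}\times\mc V$, and set
\begin{equation}\label{eq:mu}
\mc Y=\bigl(y_k-Bu_k-W[\mc V]-E\bigr)\cap G[\mc J],\qquad
\mc J\leftarrow\mc J\cap\bigl(G^\dagger[\mc Y]+\Omega\bigr).
\end{equation}
Here $\Omega$ is the product set whose $i$th factor is $\{0\}$ if row $i$ of $I-G^\dagger G$ vanishes, and $\mathbb R$ otherwise. The estimate $\mc I_k$ is the intersection of all the iterates.

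\medskip
\noindent\textbf{\emph{Model Learning (ML).}} For $k\ge1$, let $\mc T_k$ be a nonempty subset of $\{0,\dots,k-1\}$, such as the whole past or a moving window. Set
\begin{equation}\label{eq:ml}
\begin{aligned}
\ol h_{k,j}(\zeta)&=\min_{t\in\mc T_k}\bigl(\ol d_{t+1,j}+L_j\|\zeta-\tilde\zeta_t\|+2L_j\delta_t\bigr),\\
\ul h_{k,j}(\zeta)&=\max_{t\in\mc T_k}\bigl(\ul d_{t+1,j}-L_j\|\zeta-\tilde\zeta_t\|-2L_j\delta_t\bigr).
\end{aligned}
\end{equation}
At $k=0$ no transition has been observed. We allow any initial model with $\ul h_0(\zeta_0)\le d_1\le\ol h_0(\zeta_0)$, for instance constant bounds on $\mc D$.

\medskip
Both theorems of \cite{KJY} assume that the gains are those of its Appendix A, where they are defined as solutions of the programs above. Without them the sequence $\mc I_k$ is undefined. We record this hypothesis explicitly.

\begin{assumption}\label{as:gain}
The gains exist, i.e., the programs in SP and MU have solutions.
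\end{assumption}

\begin{rem}[Relation to the printed formulas]\label{rem:print}
Rule \eqref{eq:ml} corrects two misprints in \cite[(6)]{KJY}, each of which can prevent the model from enclosing $h$.
\begin{enumerate}
\item The sample $\tilde\zeta_t$ is paired there with the bounds on $d_t$ instead of $d_{t+1}=h(\zeta_t)$. This fails for $h\equiv1$, $d_0=0$ and $\delta_0=0$.
\item The term $2L_j\delta_t$ is added there in the lower model as well. This fails at $\zeta=\tilde\zeta_t$ when $h\equiv0$, the bounds on $d$ are zero and $\delta_t>0$. The correct sign appears in \cite[(8a)]{KJ}.
\end{enumerate}
The other time indices follow the overview in \cite[Section IV-A]{KJY}. The printed formulas \cite[(4b), (7)]{KJY} evaluate the affine terms of \eqref{eq:sp} on $\mc I^p_k$ instead of $\mc I_k$. Our proofs of Theorems~\ref{thm:correct} and~\ref{thm:stable} cover that version too (with $\mc I^p_0=\mc I_0$), since they only need that interval to contain $z_k$.
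\end{rem}

\subsection{Correctness of the Observer}

The models \eqref{eq:ml} are built from estimates. The next lemma compares them with cones centered on the true trajectory.

\begin{lem}[Cone Inequality]\label{lem:cone}
Let $k\ge1$ and suppose that $z_t\in\mc I_t$ for all $t\le k$. For every $\zeta$ and $j$, there are $s,t<k$ such that
\begin{equation}\label{eq:cone}
\ol h_{k,j}(\zeta)\ge d_{s+1,j}+L_j\|\zeta-\zeta_s\|,\qquad
\ul h_{k,j}(\zeta)\le d_{t+1,j}-L_j\|\zeta-\zeta_t\|.
\end{equation}
\end{lem}

\begin{thm}[Correctness]\label{thm:correct}
Under Assumptions~\ref{as:mm}--\ref{as:gain}, the observer \eqref{eq:sp}--\eqref{eq:ml} for the system \eqref{eq:sys} satisfies $\ul z_k\le z_k\le\ol z_k$ for all $k$.
\end{thm}

\subsection{Observer Stability}

\begin{defn}[Stability {\cite[Definition 4]{KJY}}]
The observer is stable if $\sup_k\|\ol z_k-\ul z_k\|<\infty$.
\end{defn}

By Theorem~\ref{thm:correct}, the errors $\|z_k-\ul z_k\|$ and $\|\ol z_k-z_k\|$ are at most the width, so they are then bounded too.

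We recall the condition of \cite[Theorem 2]{KJY}. Let $A^q$ consist of the columns of $\mathbb A^q$ that multiply $z$. Let $C^f_z\ge0$ be the corresponding block of the correction matrix in the decomposition function of \cite[Theorem 2]{Yang}; only its nonnegativity matters here. Put
\[
\mc A^g=(I-D_1)+D_1|A^{g\dagger}|(I-D_2)|A^g|,\qquad
\mc A^{f,h}=\begin{bmatrix}|A^f|+2(I-D_3)C^f_z\\ |A^h|\end{bmatrix}.
\]
Then $\mc L^*$ is the minimum of $\|\mc A^g\mc A^{f,h}\|$ over diagonal $0$--$1$ matrices $D_1,D_2,D_3$ such that $(D_1)_{ii}=0$ whenever row $i$ of $I-A^{g\dagger}A^g$ is nonzero.

\begin{thm}[Stability]\label{thm:stable}
Under Assumptions~\ref{as:mm}--\ref{as:gain}, the observer \eqref{eq:sp}--\eqref{eq:ml} for the system \eqref{eq:sys} is stable. More precisely, for every $k\ge1$ and $j\in\{1,\dots,p\}$,
\begin{equation}\label{eq:bound}
\|\ol z_k-\ul z_k\|\le\diam\mc Z+\frac{\Delta e^h_j+\diam\mc D}{L_j}.
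\end{equation}
In particular, it is stable when $\mc L^*\le1$, as asserted in \cite[Theorem 2]{KJY}.
\end{thm}

\begin{rem}[A shortcut for the Lipschitz margin]
Theorem~\ref{thm:stable} allows every margin in Definition~\ref{def:lp}. Suppose that the margin for $h$ is the Lipschitz bound of \cite[Proposition 1(ii)]{Singh}, namely $L_j$ times the radius of a ball enclosing a simplex of diameter $\delta_k$. Then $\sigma_j\ge L_j\delta_k/2$, and comparing lengths in \eqref{eq:lp} gives
\[
L_j\|\ol z_k-\ul z_k\|\le L_j\delta_k\le2\sigma_j\le\Delta e^h_j .
\]
This line uses only Assumption~\ref{as:gain}. For this margin, it therefore proves stability even with the misprints of Remark~\ref{rem:print} left in place.
\end{rem}

The bound \eqref{eq:bound} is coarse. It establishes stability, and we make no claim about the steady-state formula in \cite[Lemma 3]{KJY}.

One may also ask what happens if the observer is continued when a program is infeasible, a case that \cite{KJY} leaves undefined. The comparison argument of \cite{KJY} gives the following answer for a natural continuation. It is not used in the proofs of the two theorems.

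\begin{prop}[Continuation by Global Bands]\label{prop:fallback}
Modify \eqref{eq:sp}--\eqref{eq:ml} by using the global band whenever a program is infeasible, and also in the first pass of every update. Under Assumptions~\ref{as:mm} and~\ref{as:bd}, the modified observer is correct, and it is stable if $\mc L^*<1$.
\end{prop}

\section{Illustrative Example}

One family of systems shows the role of each hypothesis. Let
\[
x_{k+1}=Fx_k+w_k\in\mathbb R^2,\qquad d_{k+1}=0\in\mathbb R,\qquad y_k=v_k,
\]
with no known input, $\mc W=[-1,1]^2$, $\mc V=[-1,1]$, $\mc I_0=\{0\}$ and $\mc Z=[-5,5]^2\times[-1,1]$. The maps $f$ and $g$ are linear, so they serve as their own global bands, with zero margins. For $h$, use a Lipschitz constant $L$, the whole past, the initial model $\ul h_0=\ol h_0=0$, the margin $L\delta_k$, and the global band $\mathbb A^h=0$, $\mathbb E^h=[-75L,75L]$.

Every $z$ is consistent with the measurement, so the update removes nothing. Hence the $x$-parts of the estimates obey $\mc I^x_{k+1}=F[\mc I^x_k]+\mc W$. Also $A^g=0$ forces $D_1=0$, so $\mc L^*=\|\,|F|\,\|$.

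The first step gives $\ol d_1=-\ul d_1=L\delta_0>0$. Since $\diam(\mc Z\times\mc W)<15$, the term $t=0$ in \eqref{eq:ml} yields $\ol h_k\le60L$ and $\ul h_k\ge-60L$ on $\mc Z\times\mc W$. Thus, whenever $\mc I_k\subseteq\mc Z$, the margin is at most $15L$ and the global band of $h$ is itself feasible.

\medskip
\noindent\emph{(a) The gains can exist on either side of the threshold.} Take
$F=\left[\begin{smallmatrix}0&a\\0&0\end{smallmatrix}\right]$ with $0\le a\le4$, and $L=1/75$. By induction,
$\mc I_k\subseteq[-1-a,1+a]\times[-1,1]^2\subseteq\mc Z$ and all programs are feasible. So Assumptions~\ref{as:mm}--\ref{as:gain} hold, while $\mc L^*=a$ takes any value in $[0,4]$.

\medskip
\noindent\emph{(b) Existence of the gains must be assumed.} Take
$F=\frac12\left[\begin{smallmatrix}1&-1\\1&1\end{smallmatrix}\right]$. Since $\|F\|=1/\sqrt2$, every noise sequence gives $\|x_k\|\le\sqrt2/(1-1/\sqrt2)<5$, so Assumption~\ref{as:bd} holds. Here $\mc L^*=1$, but $\mc I^x_k=[-k,k]^2$ for as long as the observer runs. By Theorem~\ref{thm:stable}, some program must become infeasible. The continued observer has $\mc I^x_k=[-k,k]^2$ for all $k$, so Proposition~\ref{prop:fallback} fails at $\mc L^*=1$.

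\medskip
\noindent\emph{(c) The constraint used in our proof is needed.} Take $F=0$ and $L=2$, and omit the second inclusion of \eqref{eq:lp} from the programs for $h$. All programs are now feasible, $\mc L^*=0$, and the proof of Theorem~\ref{thm:correct} is unchanged. However, \eqref{eq:cone} at a vertex with $d$-coordinate $\ol d_k$ gives $\ol d_{k+1}\ge2\ol d_k$ for $k\ge1$, so the widths diverge. Without that inclusion, \cite[Theorem 2]{KJY} would be false.

\section{Conclusion}

If the true states are bounded and the gains exist, the SMIO with the corrected learning rule is correct and stable, whatever the value of $\mc L^*$. The reason is that the abstraction program for the learned model is feasible only on intervals near the set of true states. The condition $\mc L^*\le1$ does not ensure this feasibility, so an implementation needs a rule for infeasible programs, such as that of Proposition~\ref{prop:fallback}.

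\section*{Appendix: Proofs}
\setcounter{subsection}{0}

\subsection{Proof of Proposition~\ref{prop:enc}}
The first claim follows from $M=M^+-M^-$ with $M^\pm\ge0$. The second is
$f_d(\ul\zeta,\ol\zeta)\le f_d(\zeta,\zeta)\le f_d(\ol\zeta,\ul\zeta)$.
For the third, average over the vertices:
$\ol q(\zeta)\le\sum_\nu\lambda_\nu(\ol q(\nu)+\sigma)\le A\zeta+\ol e$, and likewise $\ul q(\zeta)\ge A\zeta+\ul e$. \qed

\subsection{Proof of Lemma~\ref{lem:cone}}
Let $s$ attain the minimum in \eqref{eq:ml}. Both $\zeta_s$ and $\tilde\zeta_s$ lie in $\mc B_s$, so
$\|\zeta-\zeta_s\|\le\|\zeta-\tilde\zeta_s\|+\delta_s$.
Together with $d_{s+1,j}\le\ol d_{s+1,j}$, this gives the first inequality. The second follows in the same way, with $t$ attaining the maximum. \qed

\subsection{Proof of Theorem~\ref{thm:correct}}
We have $z_0\in\mc I_0$. Suppose that $z_t\in\mc I_t$ for all $t\le k$. Then
$\ul h_k(\zeta_k)\le h(\zeta_k)\le\ol h_k(\zeta_k)$.
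For $k=0$ this is the choice of initial model. For $k\ge1$ it follows from \eqref{eq:cone}, because $d_{s+1}=h(\zeta_s)$, $d_{t+1}=h(\zeta_t)$ and $h_j$ is $L_j$-Lipschitz. As $\zeta_k\in\mc B_k$, Proposition~\ref{prop:enc} and \eqref{eq:sp} give $z_{k+1}\in\mc I^p_{k+1}$.

Write $z=z_{k+1}$, and consider a pass of the update at time $k+1$ with $z\in\mc J$. Proposition~\ref{prop:enc} gives $y_{k+1}\in Gz+Bu_{k+1}+Wv_{k+1}+E$ and hence $Gz\in\mc Y$. Therefore
\[
z=G^\dagger Gz+(I-G^\dagger G)z\in G^\dagger[\mc Y]+\Omega .
\]
Thus every pass retains $z$, and $z\in\mc I_{k+1}$. \qed

\subsection{Proof of Theorem~\ref{thm:stable}}
Let $k\ge1$ and $z\in\{\ul z_k,\ol z_k\}$. Then $\nu=(z,u_k,\ul w)$ is a vertex of $\mc B_k$, and
$\|\nu-\zeta_t\|\ge\|z-z_t\|\ge\dist(z,\mc Z)$ for all $t$. Hence
\[
\Delta e^h_j\ \ge\ \ol h_{k,j}(\nu)-\ul h_{k,j}(\nu)\ \ge\ 2L_j\dist(z,\mc Z)-\diam\mc D .
\]
The first inequality compares lengths in \eqref{eq:lp}. The second is the difference of the two inequalities in \eqref{eq:cone}, which apply by Theorem~\ref{thm:correct}. So both $\ul z_k$ and $\ol z_k$ are within $(\Delta e^h_j+\diam\mc D)/(2L_j)$ of $\mc Z$, and the triangle inequality gives \eqref{eq:bound}. \qed

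\subsection{Proof of Proposition~\ref{prop:fallback}}
The proof of Theorem~\ref{thm:correct} needs each band to enclose its function only at the true arguments. The global bands do so, which gives correctness.

Let $\Delta_k$ and $\Delta^p_k$ be the vectors of side lengths of $\mc I_k$ and $\mc I^p_k$, and let $D_1,D_2,D_3$ attain $\mc L^*$. Below, the $c_i$ are nonnegative and independent of $k$. Each band in \eqref{eq:sp} lies in its global band at the vertices of $\mc B_k$, where affine functions take their extreme values. Hence
$A^q_k[\mc B_k]+E^q_k\subseteq\mathbb A^q[\mc B_k]+\mathbb E^q$ for $q=f,h$. Since $C^f_z\ge0$, this gives
$\Delta^p_{k+1}\le\mc A^{f,h}\Delta_k+c_1$.

In each coordinate, an intersection is no longer than either of its members. In the first pass of \eqref{eq:mu}, the side lengths of $\mc Y$ are therefore at most $(I-D_2)|A^g|\Delta^p_{k+1}+c_2$. Since $D_1\Omega=\{0\}$, those of the new $\mc J$ are at most $\mc A^g\Delta^p_{k+1}+c_3$. Later passes only shrink $\mc J$. All these vectors and matrices are nonnegative, so
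$\|\Delta_{k+1}\|\le\mc L^*\|\Delta_k\|+c_4$, and thus
$\|\Delta_k\|\le\|\Delta_0\|+c_4/(1-\mc L^*)$ when $\mc L^*<1$. \qed

\end{document}
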